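\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}
\title{The depth-first limit of node2vec random walks:\\ rings, modules and abandoned nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When its exploration parameter $\gamma$ tends to infinity, the node2vec random walk avoids backtracking and triangles whenever it can. Schroeder and Stegehuis found that on clique household models it then spreads uniformly over the nodes. We ask where this limit can go on an arbitrary finite graph, and which nodes it keeps visiting. We classify its closed classes. On a graph without nontrivial modules the limit is irreducible unless the graph is a ring, that is, a power of a cycle. On a general graph every node has stationary probability of order $1$ or of order $1/\gamma$, and we give a combinatorial rule that decides which. Four nodes can capture all the mass of an arbitrarily large graph. Finally, among vertex-transitive graphs of bounded degree without nontrivial modules, rings are the only ones on which any tuning of node2vec beats the commute times of the simple random walk by more than a constant factor.
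\end{abstract}

\noindent\textbf{Keywords:} node2vec, random walks, stationary distribution, modular decomposition, ring communities

\section{Introduction}
The node2vec random walk of Grover and Leskovec~\cite{GL} gives weight $\alpha$ to backtracking, weight $\beta$ to a step along a triangle and weight $\gamma$ to every other step. A large value of $\gamma$ is meant to imitate depth-first search and to drive the walker out of its current neighborhood.

Schroeder and Stegehuis~\cite{SS} computed the stationary distribution on household models, with cliques and rings as their examples of communities. One of their limit cases supports the depth-first intuition: as $\gamma\to\infty$, all nodes in clique households of size at least two become equally likely.

In this paper we ask what remains of this on other graphs. \emph{Can the depth-first limit reach the whole graph, and does every node keep a share of the stationary distribution?} The limit is singular, because most backtracking and triangle steps disappear, and these are the steps that make irreducibility easy to prove for positive parameters. There is also no general formula for the stationary distribution in which one could take the limit.

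We answer both questions for every finite connected graph. There are two obstructions. The walk can be confined to a module, which is a set of nodes that all have the same outside neighbors. It can also preserve a sense of rotation, as it does on a cycle. The main work is to show that, in the absence of modules, this happens only on rings. The same rigidity then shows that node2vec cannot substantially accelerate the walk on other symmetric graphs without modules.

\subsection{Notation}
Throughout, $G=(V,E)$ is a finite, simple, connected graph with at least two nodes. We write $N[v]$ for the set consisting of $v$ and its neighbors, $d_v$ for the degree, and $G[M]$ for the subgraph induced by $M$. Directed edges are called \emph{arcs}. For $F\subseteq E$, the set $\bar F$ contains both orientations of each edge of $F$. The reverse of an arc $e$ is $-e$. A \emph{terminal component} of a digraph is a strongly connected component that cannot be left. A \emph{closed class} of a Markov chain is a closed communicating class.

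A set $M\subseteq V$ is a \emph{module} if each node outside $M$ is adjacent to all nodes of $M$ or to none. A graph with at least four nodes is \emph{prime} if its only nonempty modules are the singletons and $V$.

We write $a\lesssim b$ if $a\le Cb$ for all $\gamma\ge1$, with $C$ depending only on $G,\alpha,\beta$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Organization of the paper}
Section~\ref{sec:walk} defines the walk and its limit. Section~\ref{sec:main} states the results and compares them with earlier work, and Section~\ref{sec:ex} illustrates them. The three main theorems are proved in Section~\ref{sec:proofs}.

\section{node2vec random walks and their depth-first limit}\label{sec:walk}
For an arc $(u,v)$, put $S(u,v)=N[v]\setminus N[u]$.

\begin{definition}[node2vec random walk]
Let $\alpha,\beta,\gamma>0$. The node2vec random walk is the Markov chain $P$ on $\bar E$ that steps from $(u,v)$ to an arc $(v,w)$ with probability proportional to
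\[
\alpha \text{ if } w=u,\qquad \beta \text{ if } \{u,w\}\in E,\qquad \gamma \text{ if } w\in S(u,v).
\]
Steps of the third kind are \emph{forward steps}. The others are \emph{turns at $v$}. The arc $(u,v)$ is a \emph{dead end} if $S(u,v)=\emptyset$.
\end{definition}

The chain $P$ is irreducible. We denote its stationary distribution by $\bar\pi$ and put $\pi(v)=\sum_u\bar\pi(u,v)$. The choice $\alpha=\beta=\gamma$ gives the simple random walk (SRW). We will often use that there is a forward step from $e$ to $f$ if and only if there is one from $-f$ to $-e$.

\begin{definition}[Depth-first limit]
For fixed $\alpha,\beta>0$, let $P_\infty=\lim_{\gamma\to\infty}P$.
\end{definition}

From $(u,v)$, the chain $P_\infty$ moves to a uniform node of $S(u,v)$ if this set is nonempty. From a dead end it can move to every neighbor of $v$. On a graph without dead ends, it is the node2vec walk with $\alpha=\beta=0$.

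\section{Main results on general graphs}\label{sec:main}
We begin with the exceptional graphs.

\begin{definition}[Ring]
For $k\ge1$ and $n\ge2k+3$, the ring $R_{n,k}$ has node set $\ZZ_n$, and $i$ is adjacent to $i\pm1,\dots,i\pm k$. The arcs $(i,i+a)$ with $1\le a\le k$ are called clockwise.
\end{definition}

The ring communities of size $n\ge7$ in~\cite{SS} are the graphs $R_{n,2}$. Our results use a partition of the edges that goes back to Gallai~\cite{Ga}.

\begin{definition}[Edge classes]
Two distinct edges $\{u,v\}$ and $\{v,w\}$ are related if $u$ and $w$ are not adjacent. The classes of the equivalence relation generated in this way are the \emph{edge classes}. The \emph{span} $V(F)$ of an edge class $F$ is the set of endpoints of its edges. We call $F$ \emph{open} if $\bar F$ contains a dead end, and \emph{sealed} otherwise.
\end{definition}

\begin{theorem}\label{thm:classes}
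The depth-first limit $P_\infty$ has the following structure.
\begin{enumerate}
\item[(a)] If $F$ is open, then all arcs of $\bar F$ communicate. At most one closed class contains arcs of open edge classes, and such a closed class visits every node.
\item[(b)] If $F$ is sealed, then $\bar F$ is either one closed class, or the union of two closed classes that are reverses of each other.
\item[(c)] The second case of (b) occurs if and only if either $G[V(F)]$ arises from a ring by replacing each node by a nonempty clique and each edge by a complete bipartite graph, or the complement of $G[V(F)]$ consists of exactly two components, both bipartite.
\end{enumerate}
\end{theorem}

A prime graph has a single edge class (see Theorem~\ref{thm:gallai}), so the statement becomes very simple there.

\begin{corollary}\label{cor:prime}
On a prime graph, $P_\infty$ is irreducible unless the graph is a ring. On a ring, its closed classes are the clockwise arcs and the anticlockwise arcs.
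\end{corollary}

When there are several closed classes, they compete for the stationary mass, and some may receive none in the limit. The outcome is decided by the following relation.

\begin{definition}[Surviving nodes]\label{def:surv}
A node $v$ \emph{feeds} a node $w$ if there is an edge class $F$ with $v\in V(F)$ such that either $F$ is sealed and $w\in V(F)$, or $\bar F$ contains a dead end $(u,w)$. Let $K$ be the set of nodes that can be reached from every node by repeated feeding. If the span of some sealed class meets $K$, let $V^*$ be the union of all such spans. Otherwise let $V^*=V$.
\end{definition}

\begin{theorem}\label{thm:stat}
Fix $\alpha,\beta>0$. As $\gamma\to\infty$, the probability $\pi(v)$ has a positive limit for every $v\in V^*$, and $\gamma\,\pi(v)$ has a finite positive limit for every $v\notin V^*$.
\end{theorem}

Thus the set of abandoned nodes does not depend on $\alpha$ and $\beta$, and it is empty on prime graphs. No node has probability of order $\gamma^{-2}$, however deeply the modules are nested.

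Our last result is uniform in the size of the graph and in the parameters. Following~\cite{SS}, we call a connected vertex-transitive graph an \emph{automorphic community}. For arcs $e\ne f$, let $\Com(e,f)$ be the expected time for the walk to go from $e$ to $f$ and back.

\begin{theorem}\label{thm:commute}
For every $d$ there is a constant $C$ with the following property. Let $G$ be a prime automorphic community of degree $d$ that is not a ring. Then, for all $\alpha,\beta,\gamma>0$ and all arcs $e\neq f$,
\[
\Com(e,f)\ge C^{-1}\Com^{SRW}(e,f).
\]
If $\gamma\ge\max(\alpha,\beta)$, then also $\Com(e,f)\le C\Com^{SRW}(e,f)$.
\end{theorem}

On $R_{n,k}$ with $k$ fixed, a large $\gamma$ does gain a factor of order $n$; see Section~\ref{sec:rings}.

\paragraph{Relation to previous work.}
The stationary distribution is known explicitly for $\beta=\gamma$~\cite{MM}, on household models and on a triangle with pendant edges~\cite{SS}, and on regular graphs by the work of Avena, Bet, Schroeder and Stegehuis~\cite[Theorem 3.6]{ABSS}. Theorem~\ref{thm:stat} requires no symmetry or regularity.

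The ergodic theorem in~\cite[Theorem 3.1]{ABSS} allows $\alpha=0$ but requires $\beta>0$. For $\alpha=0$ the possible steps are those of the non-backtracking walk, which is irreducible on graphs of minimum degree at least two other than cycles; see also~\cite{OW}. Corollary~\ref{cor:prime} is the counterpart of this fact when triangle steps are removed as well.

Meng and Masuda~\cite{MM} observed on rings and other networks that small $\alpha$ and $\beta$ tend to accelerate diffusion. On a cycle, this is the speed-up analyzed by Diaconis, Holmes and Neal~\cite{DHN}. Comparisons with the SRW by means of local reversals of direction were used by Hermon~\cite{He} and in~\cite[Theorem 3.10]{ABSS} to study recurrence at fixed parameters. We use the same idea. Theorem~\ref{thm:commute} identifies when the comparison is uniform in the parameters.

Much is known about forward steps that may be traversed \emph{in both directions}. This is the setting of Gallai's decomposition~\cite{Ga}, of the orientation theory of proper circular-arc graphs~\cite{Sk,HH,Hu}, where graphs with bipartite complement are also exceptional, and of the shifting of induced paths~\cite{GKMV}. The reduction of circular-arc graphs to powers of cycles appears in~\cite{GH}. A random walk follows forward steps in one direction only, so these results leave open whether it can fall into a set of arcs from which it never returns. Proposition~\ref{prop:key} shows that forward steps create no such trap other than a dead end. To our knowledge this is new, and it is the main step of the paper.

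\section{Examples and Applications}\label{sec:ex}

\subsection{Household models}
In a household model~\cite{SS}, every node belongs to an automorphic community and has exactly one edge, its arm, to another community. As in~\cite{SS}, assume that there is a triangle. An arm lies in no triangle, so it is related to all other edges at its endpoints. Hence $E$ is a single edge class.

Suppose that $\bar E$ consisted of two closed classes, and orient $G$ by one of them. If the arm of $v$ points towards $v$, then all other edges at $v$ point away from $v$, and conversely. Every node would be a source or a sink within its community, which is impossible in a triangle. By Theorem~\ref{thm:classes}, $P_\infty$ is therefore irreducible.

The limit of $\pi$ can be computed in the same way as on regular graphs~\cite{ABSS}. Let $t_{uv}$ be the number of common neighbors of $u$ and $v$, and put
\[
\nu(u,v)=\frac{\alpha+\beta t_{uv}+\gamma(d_v-1-t_{uv})}{\alpha+\gamma(d_v-1)}.
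\]
Each edge has $t_{uv}=0$ or $d_u=d_v$, so $\nu(u,v)=\nu(v,u)$. The numerator is the total weight of the steps from $(u,v)$, and the weight of the step from $(u,v)$ to $(v,w)$ is symmetric in $u$ and $w$. Hence $(\nu P)(v,w)=\nu(w,v)=\nu(v,w)$. If $v$ lies in $\Delta_v$ triangles, we obtain
\begin{equation}\label{eq:house}
\pi(v)\propto d_v+\frac{2(\beta-\gamma)\Delta_v}{\alpha+\gamma(d_v-1)}.
\end{equation}
For $d_v\ge2$ the right-hand side tends to $d_v-2\Delta_v/(d_v-1)$. This equals $2$ in every clique, which is the uniform limit of~\cite{SS}. Since $\nu=1$ on arms, the right-hand side of~\eqref{eq:house} is also the mean duration of a visit to the community. For the communities $R_{n,2}$, where~\cite{SS} gives a series, this mean is $(5\alpha+6\beta+14\gamma)/(\alpha+4\gamma)$.

\subsection{Rings}\label{sec:rings}
Rings are prime. Indeed, the complement of $R_{n,k}$ contains the differences $k+1$ and $k+2$, so it is connected. By Theorem~\ref{thm:gallai} and rotation invariance, the maximal proper modules are the cosets of $h\ZZ_n$ for some divisor $h\ge2$ of $n$. The intervals $[-k,k]$ and $[k+1,n-k-1]$ each contain a whole coset, and thus at least $n-h+1$ elements. This forces $h=n$.

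Now fix $k$, let $n$ be large, and put $j=\lfloor n/2\rfloor$, $e=(0,1)$ and $f=(j,j+1)$. The displacement of the SRW is a martingale with bounded steps, so $\Com^{SRW}(e,f)\ge c_kn^2$.

Under $P_\infty$, a clockwise arc of length $a$ can be followed by one of length $b$ whenever $a+b>k$. After an arc of length $k$, the walk can therefore repeat the blocks of lengths $(k)$ and $(1,k)$ in any order, and so advance by any prescribed distance of at least $k^2$. Consider the first time its distance to $j$ is between $k^2+k$ and $k^2+2k$. From there it traverses $f$ within a bounded number of steps with probability at least $c'_k>0$. By~\eqref{eq:commute} below,
\[
\limsup_{\gamma\to\infty}\Com(e,f)\le C_kn.
\]

\subsection{Communities with a common contact}
Join a hub $h$ to every node of a cycle of length at least four. The rim is a sealed class, and the arcs leaving $h$ are dead ends. One checks that weight $\alpha+\beta+\gamma$ on each rim arc and weight $\alpha+2\beta$ on each spoke arc is stationary. Therefore
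\[
\pi(h)=\frac{\alpha+2\beta}{2(2\alpha+3\beta+\gamma)},
\]
and the node of largest degree is abandoned.

Next take any prime graph, and join one of its nodes $h$ to all nodes of a new $4$-cycle $M$. The edges of $M$ form a sealed class. All other edges form one open class, which spans the graph and has dead ends into $M$. Hence $V^*=M$, and these four nodes receive all the mass.

Finally, take a $6$-cycle and replace one node by a $4$-cycle $M'$ joined to both of its neighbors. There are no dead ends, and all nodes survive. Now attach $M$ as above at one of the five other nodes. The edges of $M'$ still form a sealed class, but no dead end leads into $M'$, so $K=V^*=M$. A closed class of $P_\infty$ can thus be abandoned as well.

\subsection{Cover times}
\begin{corollary}
The expected time to visit all nodes, maximized over the initial arc, is of order $\gamma$ if some sealed class does not span $V$. Otherwise it stays bounded as $\gamma\to\infty$.
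\end{corollary}
\begin{proof}
Leaving a sealed class takes time $\gtrsim\gamma$, which gives the lower bound. By Theorem~\ref{thm:gallai}, the current node and any target node lie in the span of a common edge class. The next step belongs to this class with probability $\gtrsim1/\gamma$. By Theorem~\ref{thm:classes}, the target is then reached in a bounded number of steps with probability $\gtrsim1$. This gives the upper bound of order $\gamma$. If all sealed classes span $V$, then every closed class of $P_\infty$ visits every node, so the cover time is bounded.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Forward steps create no attractors}

\begin{lemma}\label{lem:module}
Let $A\subseteq\bar E$ be closed under forward steps and form a strongly connected digraph on its set $M$ of endpoints. Then $M$ is a module.
\end{lemma}
\begin{proof}
Suppose that $z\notin M$ has a neighbor and a non-neighbor in $M$. Some arc $(u,v)\in A$ leads from a non-neighbor of $z$ to a neighbor of $z$. Then $z\in S(u,v)$, so $(v,z)\in A$, a contradiction.
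\end{proof}

\begin{proposition}\label{prop:key}
Consider the digraph on $\bar E$ formed by the forward steps. Let $A$ be a terminal component that is not a single dead end. Then no forward step enters $A$ from outside.
\end{proposition}

On a regular graph this follows by counting, since every arc has as many forward steps into it as out of it. For a general graph we construct positive node weights that make such a count work on $A$ as a whole.

\begin{proof}
The set $A$ contains no dead end, because a dead end is a strongly connected component by itself.

Suppose first that $A$ meets $-A$. As $-A$ is strongly connected and $A$ is terminal, we get $-A=A$. If a forward step leads from $f$ to $e\in A$, then one leads from $-e\in A$ to $-f$. Hence $-f\in A$ and $f\in A$, as required.

From now on, assume $A\cap(-A)=\emptyset$. The arcs of $A$ form a strongly connected digraph on a set $M$, which is a module by Lemma~\ref{lem:module}. If there is a forward step from $(t,u)$ to $(u,v)\in A$, then $t$ is adjacent to $u$ but not to $v$, so $t\in M$. We may therefore replace $G$ by $G[M]$ and assume $M=V$.

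Write $u\to v$ if $(u,v)\in A$, and let $I(v)$ and $O(v)$ be the sets of in- and out-neighbors of $v$ in this digraph. Two nodes \emph{touch} if they are equal or adjacent. We never have both $u\to v$ and $v\to u$, and
\begin{equation}\label{eq:force}
u\to v\quad\Longrightarrow\quad\emptyset\ne S(u,v)\subseteq O(v).
\end{equation}
In particular, $I(v)$ is a clique of $G$: if $u,u'\in I(v)$ did not touch, then~\eqref{eq:force} would give $v\to u'$.

For the first two steps, fix $v$ and put $U=V\setminus N[v]$. By~\eqref{eq:force}, every arc of $A$ that leaves $U$ ends in $I(v)$.

\medskip\noindent
\emph{Step 1: any two terminal components $X,X'$ of the digraph induced on $U$ contain nodes that touch.}
Suppose not. By strong connectivity there are arcs $x\to u$ and $x'\to u'$ that leave $X$ and $X'$ respectively. They leave $U$, so $u,u'\in I(v)$.

Assume that $x$ touches $u'$. Then $x\in S(x',u')$, so $u'\to x$. Choose $s\in S(u',x)$, so that $x\to s$. Since $I(v)\subseteq N[u']$, we have $s\notin I(v)$. Hence $s\in U$, and so $s\in X$. A directed path in $X$ from $s$ to $x$ starts outside $N[u']$ and ends in $N[u']$. Its first node $p$ in $N[u']$ satisfies $p\to u'$ by~\eqref{eq:force}. Then $p\in X$ and $x'\in X'$ both lie in the clique $I(u')$, contrary to our supposition.

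Thus $x$ does not touch $u'$. This means $u'\in S(x,u)$, so $u\to u'$. By symmetry also $u'\to u$, a contradiction.

\medskip\noindent
\emph{Step 2: the sets $S(v,w)$ with $w\in O(v)$ are totally ordered by inclusion.}
Note that $S(v,w)=N[w]\cap U$. Suppose that $w,w'\in O(v)$ and
\[
y\in S(v,w)\setminus S(v,w'),\qquad y'\in S(v,w')\setminus S(v,w).
\]
A directed path in $U$ that starts at $y$ never meets $N[w']$. Otherwise its first node in $N[w']$ would lie in $I(w')$ by~\eqref{eq:force}. But $I(w')$ is a clique containing $v$, so it is disjoint from $U$. Likewise, a directed path in $U$ that starts at $y'$ never meets $N[w]$.

By Step 1 there are directed paths $y=p_1,\dots,p_a$ and $y'=p'_1,\dots,p'_b$ in $U$ whose last nodes touch. Choose them with $a+b$ minimal, and put $p_0=w$ and $p'_0=w'$. Then $p_{a-1}$ does not touch $p'_b$, by minimality if $a\ge2$ and by the previous paragraph if $a=1$. Since $p_{a-1}\to p_a$, we get $p_a\to p'_b$ from~\eqref{eq:force}. By symmetry also $p'_b\to p_a$, a contradiction.

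The sets $S(v,w)$ are nonempty, so they have a common element $y$. Then $O(v)\subseteq I(y)$, and so \emph{$O(v)$ is a clique} as well.

\medskip\noindent
\emph{Step 3: shifting trains.}
Let $k\ge1$ be the largest integer for which there are nodes $v_0,\dots,v_k$ with $v_i\to v_j$ for all $i<j$. Call every such sequence $(v_0,\dots,v_k)$ a \emph{train}.

Take a train and any $y\in S(v_0,v_1)$. Then $v_1\to y$. For $i\ge2$, both $y$ and $v_i$ lie in the clique $O(v_1)$, so $y\in S(v_0,v_i)$ and $v_i\to y$. Hence $(v_1,\dots,v_k,y)$ is again a train, which we call a \emph{shift} of the first. We claim that
\begin{equation}\label{eq:inout}
O(v_0)\subseteq I(y).
\end{equation}
Otherwise there is $z\in O(v_0)$ with $y\notin S(v_0,z)$, that is, with $y\notin N[z]$. By Step 2, $S(v_0,z)\subseteq S(v_0,v_1)$. Choose $y'\in S(v_0,z)$. Then $z\to y'$, and $(v_1,\dots,v_k,y')$ is also a train. The nodes $y$ and $y'$ lie in the clique $O(v_1)$, so $y\in S(z,y')$ and $y'\to y$. Now the sequence $v_1,\dots,v_k,y',y$ contradicts the maximality of $k$.

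\medskip\noindent
\emph{Step 4: balancing weights.}
Let $\mathcal T$ be a terminal component of the digraph of trains and shifts. Let $A'$ be the set of arcs $(v_i,v_j)$, $i<j$, that occur in trains of $\mathcal T$. We show that $A'$ is closed under forward steps.

Let $y\in S(v_i,v_j)$, and let $l\in\{i+1,\dots,j\}$ be the first index with $y\in N[v_l]$. Then $y\in S(v_{l-1},v_l)$. After $l-1$ arbitrary shifts, the train starts with $v_{l-1},v_l$ and still contains $v_j$. We can now shift by $y$, which shows $(v_j,y)\in A'$. As $A$ is strongly connected under forward steps, $A'=A$. In particular, every node occurs in a train of $\mathcal T$.

Every train has a shift, so there is a closed sequence of shifts through all trains of $\mathcal T$. It defines a periodic sequence $(v_i)_{i\in\ZZ}$ that contains every node and, by~\eqref{eq:inout}, satisfies $O(v_i)\subseteq I(v_{i+k+1})$. Let $\omega_v\ge1$ be the number of occurrences of $v$ in one period, and write $\omega(X)=\sum_{v\in X}\omega_v$. Counting indices over one period gives, for every node $z$,
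\[
\omega(I(z))=\#\{i:v_i\to z\}\le\#\{i:z\to v_{i+k+1}\}=\omega(O(z)).
\]
After multiplying by $\omega_z$ and summing over $z$, both sides equal $\sum_{u\to v}\omega_u\omega_v$. Hence $\omega(I(z))=\omega(O(z))$ for every $z$.

\medskip\noindent
\emph{Step 5: counting forward steps.}
Give the forward step from $(u,v)$ to $(v,w)$ the weight $\omega_u\omega_v\omega_w>0$. The total weight of the forward steps that start in $A$, minus the total weight of those that end in $A$, is
\begin{align*}
\sum_{u\to v}\omega_u\omega_v\bigl(\omega(S(u,v))-\omega(S(v,u))\bigr)
&=\sum_{u\to v}\omega_u\omega_v\bigl(\omega(N[v])-\omega(N[u])\bigr)\\
&=\sum_z\omega_z\,\omega(N[z])\bigl(\omega(I(z))-\omega(O(z))\bigr)=0.
\end{align*}
Every forward step that starts in $A$ ends in $A$. Therefore no other forward step ends in $A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classes}}
We use two classical results.

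\begin{theorem}[Gallai~\cite{Ga}]\label{thm:gallai}
Let $G$ be connected with at least two nodes.
\begin{enumerate}
\item[(i)] If the complement of $G$ has components $M_1,\dots,M_r$ with $r\ge2$, then the edges between any two of them form an edge class.
\item[(ii)] If the complement is connected, then the maximal proper modules $M_1,\dots,M_r$ partition $V$. Choosing one node from each gives a prime induced subgraph. The edges between different $M_i$ form a single edge class, which spans $V$.
\end{enumerate}
In both cases every other edge class lies inside one $M_i$.
\end{theorem}

A graph is \emph{round} if it has an orientation and a labeling by $\ZZ_n$ in which each node $i$ has out-neighbors $i+1,\dots,i+a_i$ and in-neighbors $i-1,\dots,i-b_i$, for some $a_i,b_i\ge0$.

\begin{theorem}[Skrien~\cite{Sk}; Hell and Huang~\cite{HH}]\label{thm:skrien}
A connected graph that has an orientation in which all in- and out-neighborhoods are cliques is round.
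\end{theorem}

\begin{lemma}\label{lem:round}
In a round graph, if no dead end ends in $N[i]$, then $a_i=a_{i-1}$.
\end{lemma}
\begin{proof}
Lift the labels to $\ZZ$, and put $\rho(i)=i+a_i$ and $\ell(i)=i-b_i$, so that $N[i]=[\ell(i),\rho(i)]$. For $i\le j$ we have $j\le\rho(i)$ if and only if $\ell(j)\le i$. It follows that $\rho$ and $\ell$ are nondecreasing. If $\rho(i)=\rho(i-1)$, then $N[i]\subseteq N[i-1]$, so $(i-1,i)$ is a dead end. If $\rho(i)\ge\rho(i-1)+2$, then $j=\rho(i)-1\in N[i]$ satisfies $\ell(j)=\ell(j+1)=i$, so $(j+1,j)$ is a dead end. Hence $\rho(i)=\rho(i-1)+1$.
\end{proof}

A \emph{weak component} is a connected component of $\bar E$ when forward steps may be traversed in both directions. By the definition of an edge class $F$, we have $\bar F=W\cup(-W)$ for a weak component $W$. If $W\ne-W$, then $W$ is an orientation of $F$ with the following property:
\begin{equation}\label{eq:orient}
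\text{of two related edges of $F$ at a node $v$, exactly one points towards $v$.}
\end{equation}
Conversely, an orientation with this property is preserved by forward steps in both directions, so its existence implies $W\ne-W$.

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
From every arc of $\bar F$, forward steps lead to a terminal component. Suppose that one of these components is not a dead end. By Proposition~\ref{prop:key} it equals $W$ or $-W$. Then both $W$ and $-W$ are strongly connected under forward steps and have more than one arc. So $F$ is sealed, and $W$ and $-W$ are closed classes of $P_\infty$. The supposition holds for every sealed $F$, which proves (b).

If $F$ is open, it follows that every $e\in\bar F$ leads by forward steps to a dead end $g$. The chain $P_\infty$ can move from $g$ to $-g$ and then retrace its path to $-e$. Thus $e$ and $-e$ communicate. A forward step from $e$ to $f$ can then be undone by passing through $-f$ and $-e$, so all arcs of $\bar F$ communicate.

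A closed class that meets $\bar F$ therefore contains a dead end $(u,v)$, and hence all arcs leaving $v$. By Lemma~\ref{lem:module} its node set is a module containing $N[v]$. No outside node is adjacent to this module, so the module is $V$. A second such closed class would also visit $v$, and would share an arc with the first. This proves (a).

For (c), let $F$ be sealed. Passing to $G[V(F)]$ does not change the forward steps within $\bar F$, so assume $V(F)=V$.

Suppose that the complement is disconnected. By Theorem~\ref{thm:gallai} it has exactly two components $M_1,M_2$, and $F$ consists of the edges between them. Given an orientation with property~\eqref{eq:orient}, fix $v\in M_2$ and color each $u\in M_1$ by the direction of $\{u,v\}$. This is a proper $2$-coloring of the complement on $M_1$, and the same argument applies to $M_2$. Conversely, if the two components have bipartitions $(X_0,X_2)$ and $(X_1,X_3)$, then orienting from $X_i$ to $X_{i+1}$, with indices modulo $4$, gives~\eqref{eq:orient}.

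Suppose that the complement is connected and that $F$ has an orientation with property~\eqref{eq:orient}. Here $F$ is the class in Theorem~\ref{thm:gallai}(ii). Let $Q$ be the prime induced subgraph from that theorem. Since $Q$ is connected and has no node adjacent to all others, every $v\in M_i$ starts an induced path $v,u,w$ through three different modules. If some $v'\in M_i\setminus\{v\}$ were not adjacent to $v$, the three edges from $u$ to $v,v',w$ would be pairwise related, contradicting~\eqref{eq:orient}. So each $M_i$ is a clique.

A dead end of $Q$ would now be a dead end in $\bar F$, so $Q$ has none. By~\eqref{eq:orient} and Theorem~\ref{thm:skrien}, $Q$ is round, and by Lemma~\ref{lem:round} all $a_i$ equal some $k$. Thus $Q$ is the $k$th power of a cycle of some length $n$. Its complement is connected, so $n\ge2k+3$ and $Q$ is a ring.

Conversely, let $G$ arise from a ring by substituting cliques. An edge inside one of these cliques is related to no other edge, so it is not in $F$. The clockwise orientation of $F$ then satisfies~\eqref{eq:orient}.
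\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}
We say that an edge class meets $K$ if its span does.

\begin{lemma}\label{lem:feed}
The set $K$ is nonempty and closed under feeding. Every node lies in the span of an edge class that meets $K$.
\end{lemma}
\begin{proof}
Closure under feeding is immediate. For the other claims it suffices to find a node $w$ that is fed by every node. If the complement is connected, the edge class that spans $V$ provides one. Otherwise, choose $w$ in a largest component $M_1$ of the complement. Every node lies in the span of the class between $M_1$ and some other component $M_j$. If $M_j=\{u\}$, then $(u,w)$ is a dead end. If $|M_j|\ge2$, then each node of $M_1\cup M_j$ has a non-neighbor in its own component, so the class is sealed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Put $\varepsilon=1/\gamma$. Let $q(e)$ be the probability that the step from $e$ is a turn. Then $q(e)=1$ for dead ends, and $q(e)\asymp\varepsilon$ for all other arcs. In both cases
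\begin{equation}\label{eq:turn}
P(e,f)\gtrsim q(e)\qquad\text{whenever $f$ starts at the node where $e$ ends.}
\end{equation}
Let $r(v)=\sum_u\bar\pi(u,v)q(u,v)$ be the stationary rate of turns at $v$. Put $r_*=\max_vr(v)$ and $m(F)=\bar\pi(\bar F)$.

Arcs that communicate under $P_\infty$ have stationary probabilities of the same order, since $\bar\pi(f)\ge\bar\pi(e)P^j(e,f)$ for all $j$. By Theorem~\ref{thm:classes}, each $v\in V(F)$ is therefore the end of an arc of $\bar F$ with probability $\asymp m(F)$. Consequently,
\begin{equation}\label{eq:max}
\pi(v)\asymp\max\{m(F):v\in V(F)\}.
\end{equation}

If $F$ is open, then all its arcs have probability $\asymp m(F)$, and~\eqref{eq:turn} gives
\begin{equation}\label{eq:open}
r(v)\lesssim m(F)\lesssim r(w)\qquad\text{for $v\in V(F)$ and every dead end }(u,w)\in\bar F.
\end{equation}
If $F$ is sealed, then
\begin{equation}\label{eq:sealed}
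r(v)\asymp\varepsilon\,m(F)\qquad\text{for }v\in V(F).
\end{equation}
Indeed, the arcs of $\bar F$ contribute $\asymp\varepsilon m(F)$ to $r(v)$. By~\eqref{eq:turn}, the other arcs contribute at most a constant times the stationary flow into $\bar F$. This equals the flow out of $\bar F$, which is $\lesssim\varepsilon m(F)$.

By~\eqref{eq:open} and~\eqref{eq:sealed}, $r(v)\lesssim r(w)$ whenever $v$ feeds $w$. Hence $r(w)\asymp r_*$ for $w\in K$. We next show that
\begin{equation}\label{eq:outside}
r(v)\lesssim\varepsilon r_*\qquad\text{for }v\notin K.
\end{equation}
Let $B$ be the union of the sets $\bar F$ over the classes that meet $K$, and let $e\in B$ end at a node $v\notin K$. Since $K$ is closed under feeding, $e$ belongs to an open class and is not a dead end. So $\bar\pi(e)q(e)\lesssim\varepsilon r_*$ by~\eqref{eq:open}.

The set $B$ is closed under forward steps and contains all arcs that start in $K$. It can thus be left only by the turns just estimated, and the flows out of and into $B$ are $\lesssim\varepsilon r_*$. By Lemma~\ref{lem:feed}, some arc of $B$ starts at $v$. By~\eqref{eq:turn}, the arcs outside $B$ therefore also contribute $\lesssim\varepsilon r_*$ to $r(v)$. This proves~\eqref{eq:outside}.

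Combining~\eqref{eq:open}--\eqref{eq:outside}, a class that meets $K$ has $m(F)\asymp r_*/\varepsilon$ if it is sealed, and $m(F)\asymp r_*$ if it is open. Every other class has $m(F)\lesssim r_*$. By~\eqref{eq:max} and Lemma~\ref{lem:feed}, we get $\pi(v)\asymp r_*/\varepsilon$ on the spans of sealed classes that meet $K$, and $\pi(v)\asymp r_*$ elsewhere.

As $\pi$ has total mass one, $r_*\asymp\varepsilon$ if such a sealed class exists, and $r_*\asymp1$ otherwise. This gives the claimed orders of magnitude. The limits exist because $\pi(v)$ is a rational function of $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:commute}}
We first need a local version of Corollary~\ref{cor:prime}.

\begin{lemma}\label{lem:local}
Let $G$ be a prime automorphic community that is not a ring, and let $B_j$ be the ball of radius $j$ around a node $v$. Then all arcs incident to $v$ lie in one weak component of $G[B_8]$.
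\end{lemma}
\begin{proof}
If $B_8=V$, this follows from Corollary~\ref{cor:prime}. Otherwise $G[B_8]$ has diameter at least $8$, so its complement is connected. The nodes of a proper module of $G[B_8]$ have a common neighbor. If such a module meets $B_5$, then it lies in $B_7$, so it is a module of $G$ and hence a singleton. By Theorem~\ref{thm:gallai}(ii), all edges of $Q=G[B_5]$ lie in one edge class of $G[B_8]$.

Suppose that the lemma fails. Then this class has an orientation with property~\eqref{eq:orient}, so $Q$ is round by Theorem~\ref{thm:skrien}. Label it with $v=0$. The graph $G$ has no dead end, since by regularity its two endpoints would form a module. The nodes of $B_4$ have the same neighbors in $Q$ as in $G$, so no dead end of $Q$ ends in $B_4$.

Lemma~\ref{lem:round} now gives $a_i=a_{i-1}$ for all $i\in B_3$. As $B_3$ is an interval of labels, these numbers have a common value $k$. For $i\in B_2$, the inequalities $\rho(\ell(i)-1)<i\le\rho(\ell(i))$ then give $b_i=k$. Since $B_3\ne B_5$, the interval $B_3=[-3k,3k]$ does not wrap around. So $G[B_2]$ is the $k$th power of the path on $[-2k,2k]$.

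Call an edge of $G$ short if its endpoints have $2k-2$ common neighbors. For $|i|\le k$, the short edges at $i$ are exactly $\{i,i\pm1\}$. Hence $v$ lies on two short edges, and $N[v]$ consists of the nodes that can be reached from $v$ along at most $k$ short edges. By transitivity this holds at every node. As $G$ is connected, the short edges form a single cycle, of length at least $4k+1$, and $G$ is its $k$th power. So $G$ is a ring, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:commute}]
All constants in this proof depend only on $d$. If $G$ has no triangle, then $\beta$ plays no role and we set $\beta=\gamma$.

Let $\mu(e)$ be the total weight of the steps from $e$, and let $|\mu|=\sum_e\mu(e)$. In a regular graph, each arc has equally many incoming and outgoing steps of each of the three kinds. Hence $\mu$ is stationary, as in~\cite[Theorem 3.6]{ABSS}. Let $T_f$ and $T_e^+$ denote hitting and return times. The commute time identity for irreducible chains~\cite[Corollary 2.8]{AF} reads
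\begin{equation}\label{eq:commute}
\Com(e,f)=\frac{|\mu|}{\capa(e,f)},\qquad\text{where }\capa(e,f)=\mu(e)\,\PP_e(T_f<T_e^+).
\end{equation}

For functions $g,h$ on $\bar E$, write
\[
\mathcal E(g,h)=\langle g,h-Ph\rangle_\mu=\alpha\,\mathcal E_1(g,h)+\beta\,\mathcal E_2(g,h)+\gamma\,\mathcal E_3(g,h).
\]
Here $\mathcal E_i(g,h)=\sum g(e)(h(e)-h(f))$, summed over the backtracking, triangle or forward steps $(e,f)$ for $i=1,2,3$ respectively. Put $D(h)=\mathcal E(h,h)$ and $D_i(h)=\mathcal E_i(h,h)=\frac12\sum(h(e)-h(f))^2$.

Gaudilli\`ere and Landim~\cite[Lemmas 2.5 and 2.6]{GaL} proved that the sector condition $\mathcal E(g,h)^2\le C_0D(g)D(h)$ implies
\begin{equation}\label{eq:cap}
\capa^s(e,f)\le\capa(e,f)\le C_0\capa^s(e,f),
\end{equation}
where $\capa^s(e,f)=\min\{D(h):h(e)=1,\ h(f)=0\}$. By the Cauchy--Schwarz inequality, the sector condition holds uniformly in $\alpha,\beta,\gamma$ once it holds for each pair $(\mathcal E_i,D_i)$.

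The backtracking steps split into cycles of length two, and the triangle steps into cycles of length three. The contribution of one cycle does not change when a constant is subtracted from $g$. Subtracting one value of $g$ on the cycle and applying Cauchy--Schwarz settles $i=1,2$.

For $i=3$, Lemma~\ref{lem:local} joins any two arcs with a common endpoint by forward steps inside a ball of bounded size. These balls have bounded overlap, so
\begin{equation}\label{eq:poincare}
\sum_{e,f\text{ with a common endpoint}}(h(e)-h(f))^2\le C\,D_3(h).
\end{equation}
The set of forward steps is invariant under $(e,f)\mapsto(-f,-e)$, and by regularity equally many forward steps end in $f$ and in $-f$. With all sums taken over forward steps $(e,f)$, these two facts give
\begin{align*}
\mathcal E_3(g,h)={}&\tfrac12\sum\bigl(g(e)-g(-f)\bigr)\bigl(h(e)-h(-f)\bigr)
+\sum\bigl(g(e)-g(-f)\bigr)\bigl(h(-f)-h(f)\bigr)\\
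&+\tfrac12\sum\bigl(g(-f)-g(f)\bigr)\bigl(h(-f)-h(f)\bigr).
\end{align*}
Every difference involves two arcs with a common endpoint. The sector condition for $\mathcal E_3$ thus follows from Cauchy--Schwarz and~\eqref{eq:poincare}.

Let $s=\max(\alpha,\beta,\gamma)$. By transitivity, $|\mu|$ is within constant factors of $s|V|$. By~\eqref{eq:commute} and~\eqref{eq:cap}, $\Com(e,f)$ is within constant factors of $s|V|/\capa^s(e,f)$. This includes the SRW with $\alpha=\beta=\gamma=1$, whose form is $D^{SRW}=D_1+D_2+D_3$. We always have $D\le sD^{SRW}$, which gives the lower bound. If $\gamma=s$, then~\eqref{eq:poincare} gives $D\ge sD_3\ge C^{-1}sD^{SRW}$, and the upper bound follows.
\end{proof}

\section{Conclusion and discussion}
We have determined the closed classes of the depth-first limit of node2vec, and the order of every stationary node probability, on all finite connected graphs. A large $\gamma$ lets the walk reach everything on prime graphs, but it can confine the walk to a community whose members share their outside contacts. Among prime graphs, a persistent direction of motion occurs only on rings.

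Theorem~\ref{thm:stat} concerns a fixed graph, and its constants depend on that graph. It would be useful to know how large $\gamma$ must be before a module captures most of the mass, and whether sets that are only close to modules have a similar effect.

The proof of Proposition~\ref{prop:key} uses finiteness in the choice of terminal components and in the final count. We do not know whether a version holds on infinite unimodular graphs. One could also forbid the walker to enter the neighborhoods of several earlier nodes, so that it moves along longer induced paths, and ask which graphs then take the place of the rings.

\begin{thebibliography}{99}
\bibitem{AF} D. Aldous and J. A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002, recompiled 2014.
\bibitem{ABSS} L. Avena, G. Bet, L. Schroeder and C. Stegehuis. node2vec or triangle-biased random walks: stationarity, regularity \& recurrence. arXiv:2604.13681, 2026.
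\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10 (2000).
\bibitem{Ga} T. Gallai. Transitiv orientierbare Graphen. \emph{Acta Math. Acad. Sci. Hungar.} 18 (1967).
\bibitem{GaL} A. Gaudilli\`ere and C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. \emph{Probab. Theory Related Fields} 158 (2014). arXiv:1111.2445.
\bibitem{GH} M. C. Golumbic and P. L. Hammer. Stability in circular arc graphs. \emph{J. Algorithms} 9 (1988).
\bibitem{GL} A. Grover and J. Leskovec. node2vec: Scalable feature learning for networks. \emph{Proc. 22nd ACM SIGKDD} (2016).
\bibitem{GKMV} V. Gurvich, M. Krnc, M. Milani\v{c} and M. Vyalyi. Shifting paths to avoidable ones. arXiv:2008.01128.
\bibitem{HH} P. Hell and J. Huang. Lexicographic orientation and representation algorithms for comparability graphs, proper circular arc graphs, and proper interval graphs. \emph{J. Graph Theory} 20 (1995).
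\bibitem{He} J. Hermon. Reversibility of the non-backtracking random walk. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55 (2019).
\bibitem{Hu} J. Huang. On the structure of local tournaments. \emph{J. Combin. Theory Ser. B} 63 (1995).
\bibitem{MM} L. Meng and N. Masuda. Analysis of node2vec random walks on networks. \emph{Proc. R. Soc. A} 476 (2020).
\bibitem{OW} R. Ortner and W. Woess. Non-backtracking random walks and cogrowth of graphs. \emph{Canad. J. Math.} 59 (2007).
\bibitem{SS} L. Schroeder and C. Stegehuis. Stationary distribution of node2vec random walks on household models. arXiv:2502.19039, 2025.
\bibitem{Sk} D. J. Skrien. A relationship between triangulated graphs, comparability graphs, proper interval graphs, proper circular-arc graphs, and nested interval graphs. \emph{J. Graph Theory} 6 (1982).
\end{thebibliography}
\end{document}
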